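# Consistency, Robustness and Data Rate in Linear Quadratic Control with Untrusted Predictions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study linear quadratic control when an untrusted forecaster can send only $r$ bits per time step. For every system and every $r$, we determine the best possible consistency. It is the value of a convex program whose size does not depend on the horizon, and it is attained by an explicit policy that also has optimal robustness. For a controllable system, consistency $1$ is possible if and only if $r\ge r_*=\log_2(1/|\det F|)$, where $F$ is the closed-loop LQR matrix. Additional bits buy tolerance to prediction error, and they do so in discrete steps. If $kr_*<r<(k+1)r_*$ and the prediction error per step is at most $\delta$, then the minimax excess cost per step is $\Theta(\delta^{k/(k+1)})$.

---

We consider the model of Li, Yang, Qu, Shi, Yu, Wierman and Low [1], in which a linear quadratic controller receives untrusted predictions of adversarial disturbances.

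A controller in this model can match the offline optimum when the predictions are exact (*consistency*) and keep a constant competitive ratio when they are wrong (*robustness*). If it follows the predictions, its excess cost is at most linear in the prediction error. These guarantees assume that the predictions arrive as real vectors of unlimited precision. They do not say how much of that information the controller uses.

Ordinary quantization suggests that it uses all of it. If predictions are compressed to $r$ bits per step and then followed, a volume argument leaves an excess cost of $\Omega(4^{-r})$ per step. However, the controller also observes each disturbance after acting, and these observations can help it interpret the rest of the message. This raises the question:

> *How many bits of prediction per time step does a given performance guarantee require?*

**Contributions.** We answer the question for both exact and inexact forecasters.

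Our first result is the optimal consistency at every rate (Theorem 2.1). The policy that attains it sends one quantized vector, which initializes an unstable filter in the controller. The size of the filter state tells the controller when to stop trusting the message. The matching lower bound covers all nonlinear, time-varying and randomized schemes.

Our second result gives, up to constant factors, the optimal dependence on the prediction error $\varepsilon$ of [1] (Theorem 3.1). In particular, no finite rate preserves the linear dependence that unquantized predictions give.

**Theorem (Informal).** *With $r$ bits per step, the optimal consistency is $1+\varphi(r)$, where $\varphi(r)$ is the value of the convex program (5). It can be attained together with optimal robustness. For controllable systems, $\varphi(r)=0$ exactly when*
$$r\ \ge\ r_*=\log_2\det(I+R^{-1}B^\top PB)-\log_2|\det A| .$$
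*If $r/r_*$ is not an integer and $k=\lfloor r/r_*\rfloor$, the optimal excess cost per step at prediction error $\varepsilon\le\delta T$ is $\Theta(\delta^{k/(k+1)})$.*

**Related Work.** The two ends of the rate axis were known. Without predictions, Goel and Hassibi [2] and Sabag, Lale and Hassibi [3] found the optimal competitive ratio, and we use the reduction to a Nehari problem from [3]. With unquantized predictions, the threshold policy of [1] is $1$-consistent and asymptotically optimally robust. Later work improves the learning of trust and extends the model [4, 5], still with real-valued predictions. We know of no earlier determination of the optimal ratio at finite positive rates.

Counting bits of advice is standard in online algorithms [6], including untrusted advice [7]. Trade-offs involving smoothness in the prediction error are studied for other problems in [8].

Data-rate theorems [9] and rate–cost trade-offs [10, 11] constrain the feedback link, and their threshold depends on the unstable eigenvalues of $A$. Here feedback is perfect, and the threshold depends on all closed-loop eigenvalues, and hence on the costs. The closest control model is that of Martins, Dahleh and Doyle [12], who prove a Bode-type limitation for a stochastic disturbance previewed through a channel of finite capacity.

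In information theory, our problem is a form of source coding with feedforward [13, 14]. The general formula there is a multi-letter directed information, and the classical closed forms concern reproducing the current sample of a stochastic source. Our source is adversarial, and the quantity to be reproduced depends on its whole future. Quantizing the initial state of an unstable recursion is the idea behind Pradhan's code for Gaussian sources [15], which Algorithm 1 generalizes. We also use the isometry construction of Pick interpolation [16], a Gaussian replacement argument in the style of Cover and Pombra [17], time-invariant tree codes [18, 19], and layered coding for side information of uncertain quality [20].

## 1 Preliminaries

The state $x_t\in\mathbb R^n$ and action $u_t\in\mathbb R^m$ obey
$$x_{t+1}=Ax_t+Bu_t+w_t,\qquad t=0,\dots,T-1,$$
from a fixed $x_0$. The cost is $\sum_{t<T}(x_t^\top Qx_t+u_t^\top Ru_t)+x_T^\top Px_T$. As in [1], $(A,B)$ is stabilizable, $Q,R\succ0$, and $P$ is the stabilizing solution of
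$$P=Q+A^\top PA-A^\top PB\Sigma^{-1}B^\top PA,\qquad \Sigma:=R+B^\top PB .$$
Put $K:=\Sigma^{-1}B^\top PA$, $F:=A-BK$ and $C:=\Sigma^{-1/2}B^\top$. Then $\|F^t\|=O(\rho^t)$ for some $\rho<1$.

Logarithms are to base $2$. We write $\mathcal I$ for mutual information and $h$ for differential entropy. Implied constants may depend on the system, on $x_0$ and on the rate, but not on $T$ or the input sequences.

### 1.1 Rate-Limited Predictions

The disturbances $\mathbf w$ and predictions $\widehat{\mathbf w}$ are arbitrary sequences with $\|w_t\|,\|\widehat w_t\|\le1$, extended by zero outside $\{0,\dots,T-1\}$. Define
$$\eta_t:=\sum_{\tau\ge t}(F^\top)^{\tau-t}Pw_\tau,\qquad\text{so that}\qquad \eta_t=Pw_t+F^\top\eta_{t+1},\tag{1}$$
and define $\widehat\eta_t$ from $\widehat{\mathbf w}$ in the same way. The prediction error of [1] is $\varepsilon:=\sum_{t=0}^{T-1}\|\eta_t-\widehat\eta_t\|^2$.

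A *scheme* consists of an encoder and a controller for each horizon $T$. The encoder maps $\widehat{\mathbf w}$ to a message of $b_T$ bits, delivered at time $0$. The controller chooses $u_t$ as a function of the message and of $w_{<t}$. The *rate* is $\limsup_T b_T/T$. All maps are measurable. The two parties may share a random seed that is independent of the input.

### 1.2 Defining Consistency and Robustness

Let $\mathsf{ALG}$ be the cost of the scheme, averaged over the seed, and let $\mathsf{OPT}$ be the offline optimal cost.

**Definition 1.1.** Let $\beta\ge1$. A scheme is **$\beta$-consistent** if $\mathsf{ALG}\le\beta\,\mathsf{OPT}+o(T)$ uniformly over inputs with $\widehat{\mathbf w}=\mathbf w$. It is **$\beta$-robust** if this holds uniformly over all inputs.

Allowing an additive $o(T)$ strengthens the lower bounds. The policy of Section 2 needs only an additive constant.

### 1.3 Background: Existing Algorithms

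The first lemma, essentially from [21], reduces control to estimating $C\eta_t$. Appendix A proves both lemmas of this subsection.

**Lemma 1.** *Write the actions as $u_t=-Kx_t-\Sigma^{-1/2}a_t$. Then $\mathsf{ALG}-\mathsf{OPT}=\sum_{t=0}^{T-1}\|a_t-C\eta_t\|^2$.*

We call the summand the *loss* at time $t$. The $\lambda$-confident policy of [1] takes $a_t=\lambda C\widehat\eta_t$. For $\lambda=1$, its total loss is at most $\|C\|^2\varepsilon$.

To compare the loss with $\mathsf{OPT}$, we use the factorization of [2, 3]. Let $\Pi\succeq0$ be the stabilizing solution of
$$\Pi=BR^{-1}B^\top+A(\Pi-\Pi S\Pi)A^\top,\qquad S:=(Q^{-1}+\Pi)^{-1}.$$
The matrix $G:=AQ^{-1}S$ is stable, and $E:=(I+P\Pi)S^{1/2}$ is invertible. With $\mu_t=0$ for $t\le0$, define
$$\mu_{t+1}=G\mu_t+w_t,\qquad v_t:=S^{1/2}\mu_{t+1},\qquad \zeta_t:=\sum_{\tau\ge t}(F^\top)^{\tau-t}Ev_\tau .\tag{2}$$
These sequences are uniformly bounded. At time $t$ the controller knows $\mu_t$ and $v_{<t}$.

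**Lemma 2.** *We have $\mathsf{OPT}=\sum_{t<T}\|v_t\|^2+O(1)$ and $\eta_t=\zeta_t-PG\mu_t$.*

Thus, with $\alpha_t:=a_t+CPG\mu_t$, the loss at time $t$ is $\|C\zeta_t-\alpha_t\|^2$.

For $J\in\mathbb R^{m\times n}$, define Gramians by
$$Z=F^\top ZF+EE^\top,\qquad X_J=FX_JF^\top+J^\top J,\qquad Y:=X_C .$$
Note that $Z\succ0$. The Hankel operator with coefficients $J(F^\top)^iE$, $i\ge0$, has squared norm $\lambda_{\max}(ZX_J)$.

**Theorem 1.1** (Nehari's theorem, rational case [22]). *For each $J$ there is a strictly causal linear time-invariant filter $\mathcal K_J$, with exponentially decaying impulse response, such that*
$$\sum_{t\in\mathbb Z}\|J\zeta_t-(\mathcal K_Jv)_t\|^2\le\lambda_{\max}(ZX_J)\sum_{t\in\mathbb Z}\|v_t\|^2$$
*for every square-summable $v$, where $\zeta$ is obtained from $v$ as in (2).*

For our bounded sequences $v$ and any interval $\mathcal T$, it follows that
$$\sum_{t\in\mathcal T}\|J\zeta_t-(\mathcal K_Jv)_t\|^2\le\lambda_{\max}(ZX_J)\sum_{t\in\mathcal T}\|v_t\|^2+O(1).\tag{3}$$
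Indeed, setting $v$ to zero outside $\mathcal T$ changes each summand by an amount that decays exponentially with the distance from $t$ to the ends of $\mathcal T$.

The prediction-free choice $\alpha=\mathcal K_Cv$ therefore has competitive ratio
$$C_{\min}:=1+\lambda_{\max}(ZY),\tag{4}$$
which is the optimal value found in [3].

## 2 Consistent and Robust Control at a Given Rate

### 2.1 Warmup: Sending One Vector

Suppose that $F$ is invertible and $\widehat{\mathbf w}=\mathbf w$. Recursion (1) can be run forward as $\eta_{t+1}=F^{-\top}(\eta_t-Pw_t)$. A controller that knows $\eta_0$ can therefore compute every $\eta_t$ from past disturbances.

Let the encoder round $\eta_0$ to the lattice $(F^\top)^{T}\mathbb Z^n$, with error $(F^\top)^{T}\theta$ for some $\theta\in[-\frac12,\frac12]^n$. The controller's error at time $t$ is then $(F^\top)^{T-t}\theta$, so $\mathsf{ALG}\le\mathsf{OPT}+O(1)$. A bounded ball contains $O(|\det F|^{-T})$ lattice points, so rate $\log(1/|\det F|)$ suffices.

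The rest of this section shows that this rate is necessary for controllable systems, and finds the optimal policy at every smaller rate.

### 2.2 Rate-$r$ Control

For $r\ge0$, let $\varphi(r)$ be the value of the following program in $J\in\mathbb R^{m\times n}$ and symmetric matrices $X\in\mathbb R^{n\times n}$, $D\in\mathbb R^{m\times m}$:
$$
\begin{aligned}
\text{minimize}\quad&\lambda_{\max}(Z^{1/2}XZ^{1/2})\\
\text{subject to}\quad&X\succeq FXF^\top+J^\top J,\\
&\begin{bmatrix}J-DC&D\end{bmatrix}^\top\begin{bmatrix}J-DC&D\end{bmatrix}\preceq\begin{bmatrix}F(Y-X)F^\top&0\\0&I\end{bmatrix},\\
&D\succ0,\qquad\log\det D\ge-r .
\end{aligned}\tag{5}
$$
Schur complements turn the first two constraints into linear matrix inequalities, so the program is convex. The second constraint says that
$$q(\xi,y):=\|C\xi+y\|^2+\xi^\top F(Y-X)F^\top\xi-\|J\xi+Dy\|^2\ge0\quad\text{for all }\xi,y.\tag{6}$$

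The triple $(X,J,D)=(Y,C,I)$ is always feasible. Every feasible triple has $X\succeq X_J\succeq J^\top J$ and $D\preceq I$. Since $Z\succ0$, the sublevel sets are compact. Hence the minimum is attained, and $\varphi$ is nonincreasing and right-continuous. At $r=0$ the constraints force $D=I$ and $J=C$, so $1+\varphi(0)=C_{\min}$.

Fix an optimal triple. We may assume $X=X_J$, since this replacement preserves feasibility and does not increase the objective. The next lemma turns the triple into an energy-preserving linear system.

**Lemma 3.** *There are $d\le n+m$, a matrix $U\in\mathbb R^{d\times n}$, and an orthogonal matrix $\mathcal O=\begin{bmatrix}\Phi&V\\ \Psi&D\end{bmatrix}$ of order $d+m$ such that*
$$\mathcal O\begin{bmatrix}UF^\top\\ C\end{bmatrix}=\begin{bmatrix}U\\ J\end{bmatrix}.\tag{7}$$
*Moreover, $\Phi$ is stable, $|\det\Phi|=\det D$, and $\Phi-VD^{-1}\Psi=\Phi^{-\top}$.*

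The controller runs the unstable recursion
$$p_{t+1}=\Phi^{-\top}p_t+f_t,\qquad f_t:=UEv_t-VD^{-1}(\mathcal K_Jv)_t .\tag{8}$$
Its solution with $p_T=0$ is $p_t^*=-\sum_{\tau=t}^{T-1}(\Phi^\top)^{\tau-t+1}f_\tau$. Since $\Phi$ is stable, there is a constant $c_*$ with $\|p^*_t\|\le c_*$ for all $t$, $T$ and $\mathbf w$. Set $\sigma:=c_*+\sqrt d$.

> **Algorithm 1: Rate-$r$ Control**
>
> *Encoder.* Compute $p_0^*$ as if the disturbances were $\widehat{\mathbf w}$. Send the index of a point $p_0$ of the lattice $(\Phi^\top)^{T}\mathbb Z^d$ with $p_0-p_0^*\in(\Phi^\top)^{T}[-\frac12,\frac12]^d$.
>
> *Controller.* For $t=0,\dots,T-1$:
> 1. If $\max_{\tau\le t}\|p_\tau\|\le\sigma$, set $\alpha_t=D^{-1}\big(\Psi p_t+(\mathcal K_Jv)_t\big)$. Otherwise set $\alpha_t=(\mathcal K_Cv)_t$.
> 2. Apply $u_t=-Kx_t-\Sigma^{-1/2}(\alpha_t-CPG\mu_t)$.
> 3. Observe $w_t$. Update $\mu$ and $v$ by (2), and $p$ by (8).

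**Theorem 2.1.** *Let $r\ge0$.*

*(i) Algorithm 1 uses at most $rT+O(1)$ bits. If $\widehat{\mathbf w}=\mathbf w$, then*
$$\mathsf{ALG}\le(1+\varphi(r))\,\mathsf{OPT}+O(1).$$
*On every input, $\mathsf{ALG}\le C_{\min}\mathsf{OPT}+O(1)$.*

*(ii) No scheme of rate at most $r$ is $\beta$-consistent with $\beta<1+\varphi(r)$. No scheme of any rate is $\beta$-robust with $\beta<C_{\min}$.*

Lemma 3 and part (i) are proved in Appendix B, and part (ii) in Appendix C.

**Corollary 2.2.** *Suppose $(A,B)$ is controllable, and let*
$$r_*:=-\log|\det F|=\log\det(I+R^{-1}B^\top PB)-\log|\det A|\in(0,\infty].$$
*For finite $r$, a $1$-consistent scheme of rate at most $r$ exists if and only if $r\ge r_*$. If $n=m=1$, then*
$$\varphi(r)=(C_{\min}-1)\left(\frac{\max\{2^{-r}-|F|,\,0\}}{1-2^{-r}|F|}\right)^2 .\tag{9}$$

*Proof.* The two formulas for $r_*$ agree because $F=(I-B\Sigma^{-1}B^\top P)A$, and the first factor has determinant $\det R/\det\Sigma$.

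We have $\varphi(r)=0$ exactly when a triple $(0,0,D)$ is feasible. By (6), the condition on $D$, apart from the determinant constraint, is
$$\|D(y-C\xi)\|^2\le\|y\|^2+\xi^\top FYF^\top\xi\quad\text{for all }\xi,y .$$
Controllability gives $Y\succ0$. If $F^\top\xi=0$ for some $\xi\neq0$, then $\|C\xi\|^2=\xi^\top Y\xi>0$, and taking $y=0$ rules out every invertible $D$. If $F$ is invertible, the condition reads $D\big(I+C(FYF^\top)^{-1}C^\top\big)D\preceq I$. The largest possible value of $\det D$ is then
$$\left(\frac{\det(FYF^\top)}{\det(FYF^\top+C^\top C)}\right)^{1/2}=|\det F| .$$

In the scalar case, write $J=\theta C$ and $X=X_J=\theta^2Y$, and recall that $C^2=(1-F^2)Y$. For $0<D\le1$, the second constraint of (5) becomes $(1-F^2)(\theta-D)^2\le F^2(1-\theta^2)(1-D^2)$. This is equivalent to $|\theta-D|\le|F|\,|1-\theta D|$. The least feasible $|\theta|$ is $\max\{D-|F|,0\}/(1-|F|D)$, which is nondecreasing in $D$. Taking $D=2^{-r}$ gives (9). ∎

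## 3 Rate-Limited Control with Inexact Predictions

Like the threshold policy of [1], Algorithm 1 may abandon a prediction because of a very small error. We now ask how much error a rate-limited scheme can tolerate. In this section $(A,B)$ is controllable and $A$ is invertible, so $0<r_*<\infty$. Define
$$\mathsf{Gap}(r,\delta):=\inf_{\text{schemes of rate}\,\le r}\ \limsup_{T\to\infty}\ \sup_{\mathbf w,\widehat{\mathbf w}:\ \varepsilon\le\delta T}\frac{\mathsf{ALG}-\mathsf{OPT}}{T}.$$
The scheme may depend on $\delta$. With unquantized predictions, $1$-confident control achieves $O(\delta)$.

### 3.1 Tracking at One Scale

Slightly more than $r_*$ bits per step are enough to track $\eta_t$ at any one chosen scale, and to recover from errors above that scale.

**Lemma 4.** *For every $r>r_*$ there is a constant $c$ with the following property. For every $\kappa\in(0,1]$, there is an encoder of rate at most $r$ and a decoder that computes $y_t\in\mathbb R^n$ from the message and $w_{<t}$, such that on every input*
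$$\#\{t<T:\ \|y_t-\eta_t\|>c\kappa\}\le c\,\varepsilon/\kappa^2 .$$

The next lemma is the converse. Its proof shows that widely separated scales each need nearly $r_*$ bits of their own. Both lemmas are proved in Appendix D.

**Lemma 5.** *If $k\ge0$ is an integer and $r<(k+1)r_*$, then $\mathsf{Gap}(r,\delta)=\Omega(\delta^{k/(k+1)})$ as $\delta\to0$.*

### 3.2 Layered Control and Its Optimality

Let $r>kr_*$ and $\omega\in(0,\frac12]$. We run $k$ copies of the code in Lemma 4, each at rate $r/k$, with scales $\omega,\omega^2,\dots,\omega^k$. Let $y_t^j$ be the output of copy $j$. Enlarge $c$ so that $\|\eta_t\|\le c$ always holds.

> **Algorithm 2: Layered Control**
>
> For $t=0,\dots,T-1$:
> 1. Set $\bar y^0_t=0$. For $j=1,\dots,k$, let $\bar y_t^j$ be the projection of $y_t^j$ onto the ball of radius $c\,\omega^{j-1}$ about $\bar y_t^{j-1}$.
> 2. Set $a_t^1=C\bar y_t^k$ and $a_t^0=(\mathcal K_Cv)_t-CPG\mu_t$.
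> 3. Use $a_t=\lambda_ta_t^1+(1-\lambda_t)a_t^0$.
>
> The trust parameter $\lambda_t\in[0,1]$ is constant on epochs of length $\lceil\sqrt T\rceil$. After each epoch, update it by projected online gradient descent on that epoch's loss, with the sum defining $\eta_t$ truncated at the end of the epoch.

**Theorem 3.1.** *Let $k\ge0$ be an integer and $kr_*<r<(k+1)r_*$. As $\delta\to0$,*
$$\mathsf{Gap}(r,\delta)=\Theta\big(\delta^{k/(k+1)}\big).$$
*Algorithm 2 with $\omega=\delta^{1/(2k+2)}$ attains the upper bound and is $C_{\min}$-robust.*

*Proof.* The lower bound is Lemma 5. For the upper bound, call layer $j$ *good* at time $t$ if $\|y_t^j-\eta_t\|\le c\omega^j$.

If layers $1,\dots,j$ are good, then $\|\bar y_t^j-\eta_t\|\le c\omega^j$. This follows by induction, since projecting onto a ball that contains $\eta_t$ does not increase the distance to $\eta_t$. If instead $j$ is the first layer that is not good, then
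$$\|\bar y_t^k-\eta_t\|\le c\omega^{j-1}+c(\omega^{j-1}+\omega^{j}+\cdots)\le3c\omega^{j-1}.$$
By Lemma 4, this happens at most $c\varepsilon/\omega^{2j}$ times. The total loss of $a^1$ is therefore
$$O\big(\omega^{2k}T+\varepsilon/\omega^2\big),$$
which is $O(\delta^{k/(k+1)}T)$ when $\varepsilon\le\delta T$ and $\omega^{2k+2}=\delta$.

The sequences $a^0$ and $a^1$ are bounded and do not depend on the trust parameters. Truncating $\eta_t$ changes the loss of an epoch by $O(1)$. The truncated loss is convex and $O(\sqrt T)$-Lipschitz in $\lambda$. Online gradient descent on $[0,1]$ has regret $O(L\sqrt M)$ over $M$ rounds of convex $L$-Lipschitz losses [23]. Hence the loss of Algorithm 2 exceeds that of the better of $a^0$ and $a^1$ by $O(T^{3/4})$. Comparison with $a^1$ gives the upper bound, and comparison with $a^0$ gives robustness. ∎

## 4 Case Study: EV Charging

Consider one charger in the battery-buffered charging model of [1], where $A=B=Q=1$ and $R=0.1$. Here $P\approx1.092$, $F\approx0.0839$ and $r_*\approx3.575$. Formulas (4) and (9) give:

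| Bits per step | 0 | 0.5 | 1 | 2 | 3 | $\ge r_*$ |
|---|---|---|---|---|---|---|
| Optimal consistency | 12.92 | 6.23 | 3.25 | 1.34 | 1.02 | 1 |

Four bits per step are thus enough for an exact forecaster. For an inexact forecaster, the optimal excess cost per step has order $\delta^{1/2}$ at 4 bits, $\delta^{2/3}$ at 8 bits, and $\delta^{4/5}$ at 16 bits. Increasing the rate from 4 to 7 bits changes only the constant.

## 5 Concluding Remarks

The number $r_*=\log(1/|\det F|)$ governs both results. It is the least rate at which an exact forecaster can give offline-optimal performance, and each further $r_*$ bits improve the exponent of the prediction error by one step.

Some questions remain open. Theorem 3.1 does not determine $\mathsf{Gap}$ at the boundary rates $r=kr_*$ with $k\ge1$. The code in Lemma 4 comes from a probabilistic argument, and we do not give an efficient decoder for it. Finally, as in [1], the controller observes past disturbances exactly. It would be interesting to know how a joint bit budget should be divided between feedback and prediction.

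## A Useful Lemmas

**Proof of Lemma 1.** We show by backward induction that the offline cost-to-go is
$$\mathcal V_t(x)=x^\top Px+2x^\top F^\top\eta_t+\mathcal V_t(0).\tag{10}$$
This holds at $t=T$. Given (10) at $t+1$, equation (1) shows that the stage cost plus $\mathcal V_{t+1}(Ax+Bu+w_t)$ equals, up to a constant,
$$x^\top Qx+u^\top Ru+(Ax+Bu)^\top P(Ax+Bu)+2(Ax+Bu)^\top\eta_t .$$
For $u=-Kx-\Sigma^{-1/2}a$, this is $x^\top Px+2x^\top F^\top\eta_t+\|a-C\eta_t\|^2-\|C\eta_t\|^2$. Minimizing over $a$ gives (10) at time $t$. The excess over the minimum is $\|a-C\eta_t\|^2$, and these excesses sum to $\mathsf{ALG}-\mathsf{OPT}$. ∎

**Proof of Lemma 2.** Let $\mathsf{OPT}_\infty$ be the least total stage cost of a square-summable trajectory on all of $\mathbb Z$. Since $x^\top Px$ is the optimal infinite-horizon cost from time $T$ onward,
$$\min_x\mathcal V_0(x)\le\mathsf{OPT}_\infty\le\mathcal V_0(0).$$
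As $\eta_0$ is bounded, (10) gives $\mathsf{OPT}=\mathcal V_0(x_0)=\mathsf{OPT}_\infty+O(1)$.

In the Fourier domain, the dynamics read $(zI-A)x-Bu=w$ for $|z|=1$. The least value of $x^*Qx+u^*Ru$ under this constraint is $w^*\mathcal M(z)^{-1}w$, where
$$\mathcal M(z)=(zI-A)Q^{-1}(zI-A)^*+BR^{-1}B^\top=(zI-G)S^{-1}(zI-G)^* .$$
The second equality follows from $GS^{-1}=AQ^{-1}$, the identity $Q^{-1}-Q^{-1}SQ^{-1}=\Pi-\Pi S\Pi$, and the equation for $\Pi$. By Parseval's identity, $\mathsf{OPT}_\infty=\sum_t\|v_t\|^2$. The terms with $t\ge T$ contribute $O(1)$.

For the second claim, substitute $w_\tau=\mu_{\tau+1}-G\mu_\tau$ into (1):
$$\eta_t=-PG\mu_t+\sum_{\tau\ge t}(F^\top)^{\tau-t}(P-F^\top PG)\mu_{\tau+1}.$$
Since $F^\top PA=P-Q$, we have $P-F^\top PG=(I+P\Pi)S=ES^{1/2}$. ∎

## B Competitive Analysis

**Proof of Lemma 3.** Factor the nonnegative form (6) as $q(\xi,y)=\|U\xi+Vy\|^2$, where $[U\ V]$ has full row rank $d$. (The matrices are empty if $d=0$.) The Lyapunov equations for $Y$ and $X=X_J$ give $q(\xi,0)=\xi^\top(Y-X)\xi$, so $U^\top U=Y-X$. The definition of $q$ now reads
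$$\|UF^\top\xi\|^2+\|C\xi+y\|^2=\|U\xi+Vy\|^2+\|J\xi+Dy\|^2 .$$
Hence $(UF^\top\xi,\,C\xi+y)\mapsto(U\xi+Vy,\,J\xi+Dy)$ is a well-defined isometry between subspaces of $\mathbb R^{d+m}$. Extend it to an orthogonal matrix $\mathcal O$. Setting $\xi=0$ identifies the second block column of $\mathcal O$, and setting $y=0$ gives (7).

The upper left block of $\mathcal O^{-1}=\mathcal O^\top$ equals both $(\Phi-VD^{-1}\Psi)^{-1}$ and $\Phi^\top$. Schur's determinant formula then gives $1=|\det\mathcal O|=\det D/|\det\Phi|$.

Finally, suppose $x^*\Phi=\lambda x^*$ with $x\neq0$ and $|\lambda|\ge1$. From $\Phi\Phi^\top+VV^\top=I$ we get $|\lambda|=1$ and $x^*V=0$. The first row of (7) then gives $x^*U(I-\lambda F^\top)=0$, so $x^*U=0$. This contradicts full row rank, so $\Phi$ is stable. ∎

**Proof of Theorem 2.1(i).** *Message length.* Since $\|\Phi\|\le1$, the lattice cells have diameter at most $\sqrt d$. Their volume is $|\det\Phi|^T\ge2^{-rT}$. The transmitted point has norm at most $\sigma$, so it is one of $O(2^{rT})$ points.

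*Cost on an arbitrary input.* Let $\tau$ be the first time at which $\|p_\tau\|>\sigma$, or $T$ if there is none. By (8), $\|p_\tau\|=O(1)$. For $t<\tau$, Lemma 3 and the choice of $\alpha_t$ give
$$p_{t+1}=\Phi p_t-V\alpha_t+UEv_t .$$
Put $s_t:=UF^\top\zeta_t+p_t$. Using (7) and $\zeta_t=F^\top\zeta_{t+1}+Ev_t$, we obtain
$$\mathcal O\begin{bmatrix}s_t\\ C\zeta_t-\alpha_t\end{bmatrix}=\begin{bmatrix}U\zeta_t+\Phi p_t-V\alpha_t\\ J\zeta_t+\Psi p_t-D\alpha_t\end{bmatrix}=\begin{bmatrix}s_{t+1}\\ J\zeta_t-(\mathcal K_Jv)_t\end{bmatrix}.$$
Take squared norms, sum over $0\le t<\tau$, and apply (3):
$$\sum_{t=0}^{\tau-1}\|C\zeta_t-\alpha_t\|^2\le\|s_\tau\|^2+\sum_{t=0}^{\tau-1}\|J\zeta_t-(\mathcal K_Jv)_t\|^2\le\varphi(r)\sum_{t=0}^{\tau-1}\|v_t\|^2+O(1).\tag{11}$$
By (3) with $J=C$, the remaining loss is at most $\varphi(0)\sum_{t=\tau}^{T-1}\|v_t\|^2+O(1)$. Since $\varphi(r)\le\varphi(0)$, Lemmas 1 and 2 give $\mathsf{ALG}\le C_{\min}\mathsf{OPT}+O(1)$.

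*Exact predictions.* Here $p_t-p_t^*\in(\Phi^\top)^{T-t}[-\frac12,\frac12]^d$, so $\|p_t\|\le\sigma$ for all $t\le T$. Thus $\tau=T$, and (11) gives the claimed consistency. ∎

## C Lower Bound on Consistency

We first relate $\varphi$ to a matrix approximation problem on a block of $\ell$ steps. We then show that this problem bounds the performance of every code on a suitable Gaussian block. Finally, we concatenate blocks into a bounded disturbance sequence.

Let $N_\ell\in\mathbb R^{m\ell\times n\ell}$ be block upper triangular, with $(t,\tau)$ block $C(F^\top)^{\tau-t}E$ for $0\le t\le\tau<\ell$. Call a pair $(L,\Gamma)$ *$r$-admissible* if:

- $L\in\mathbb R^{m\ell\times m\ell}$ is lower triangular with positive diagonal, $\|L\|\le1$, and $\det L\ge2^{-r\ell}$;
- $\Gamma\in\mathbb R^{m\ell\times n\ell}$ is strictly block lower triangular.

These pairs form a convex set, because $\log\det L$ is concave in the diagonal entries. Let $g_\ell(r)$ be the infimum of $\|LN_\ell-\Gamma\|$ over this set.

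**Lemma 6.** $g_\ell(r)\ge\sqrt{\varphi(r)}-O(\ell^{-1/2})$.

*Proof.* Fix an admissible pair. For $|z|=1$, let $\iota_z$ be the isometry $y\mapsto\ell^{-1/2}(y,z^{-1}y,\dots,z^{1-\ell}y)$, on $\mathbb C^m$ or $\mathbb C^n$ as appropriate. Then
$$\Theta(z):=\iota_z^*L\iota_z=\frac1\ell\sum_{t\ge\tau}L_{t\tau}z^{t-\tau}=:\sum_{i\ge0}\Theta_iz^i$$
satisfies $\|\Theta(z)\|\le1$. The matrix $\Theta_0$ is the average of the triangular diagonal blocks of $L$, so the AM–GM inequality gives $\det\Theta_0\ge(\det L)^{1/\ell}\ge2^{-r}$. Similarly, $\bar\Gamma(z):=\iota_z^*\Gamma\iota_z$ is a polynomial with no constant term.

Let $N(z):=\sum_{i\ge0}C(F^\top)^iEz^{-i}$. Its coefficients decay exponentially, so $\|N_\ell\iota_z-\iota_zN(z)\|=O(\ell^{-1/2})$ uniformly in $z$. Therefore
$$\sup_{|z|=1}\|\Theta(z)N(z)-\bar\Gamma(z)\|\le\|LN_\ell-\Gamma\|+O(\ell^{-1/2}).$$
Put $J:=\sum_i\Theta_iC(F^\top)^i$. For $j\ge0$, the coefficient of $z^{-j}$ in $\Theta N-\bar\Gamma$ is $J(F^\top)^jE$. The norm of a Hankel operator is at most the supremum norm of its symbol, so the left side is at least $\lambda_{\max}(ZX_J)^{1/2}$.

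It remains to extend $(X_J,J)$ to a feasible triple. Feed the causal filter $\Theta$ the input that equals $C(F^\top)^{|t|}\xi$ at times $t<0$, equals $C\xi+y$ at time $0$, and vanishes afterwards. The output is $J(F^\top)^{|t|}\xi$ at times $t<0$ and $J\xi+\Theta_0y$ at time $0$. The filter does not increase energy, so
$$\|J\xi+\Theta_0y\|^2+\xi^\top FX_JF^\top\xi\le\|C\xi+y\|^2+\xi^\top FYF^\top\xi .$$
Choose an orthogonal matrix $O$ with $O\Theta_0\succ0$. Then $(X_J,OJ,O\Theta_0)$ is feasible in (5), and so $\lambda_{\max}(ZX_J)\ge\varphi(r)$. ∎

**Lemma 7.** *Let $0<g<g_\ell(r)$. There is a covariance $\Lambda\succ0$ on $\mathbb R^{n\ell}$, of trace $1$, with the following property. If $v\sim\mathcal N(0,\Lambda)$, $\mathcal I(W;v)\le r\ell$, and each $\alpha_t\in\mathbb R^m$ is a function of $(W,v_{<t})$, then $\mathbb E\|N_\ell v-\alpha\|^2\ge g^2$.*

*Proof.* The continuous function
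$$\phi(L,\Gamma;\Lambda):=\operatorname{tr}\big((LN_\ell-\Gamma)\Lambda(LN_\ell-\Gamma)^\top\big)$$
is convex on the admissible pairs. It is linear on the compact convex set $\{\Lambda\succeq0:\operatorname{tr}\Lambda=1\}$. The minimax theorem [24] therefore gives
$$\sup_\Lambda\inf_{L,\Gamma}\phi=\inf_{L,\Gamma}\sup_\Lambda\phi=g_\ell(r)^2 .$$
Mixing a near-maximizer with a small multiple of the identity, we obtain $\Lambda\succ0$ of trace $1$ with $\inf_{L,\Gamma}\phi\ge g^2$. It now suffices to find an admissible pair with $\phi\le\mathbb E\|N_\ell v-\alpha\|^2$.

We may assume that $\alpha$ has finite second moments and mean zero. We may also assume that $(\alpha,v)$ has nonsingular covariance: add independent Gaussian noise to $\alpha$, include this noise in $W$, and let its variance tend to zero at the end. By the chain rule and data processing,
$$r\ell\ge\sum_t\mathcal I(\alpha_{\le t};v_t\mid v_{<t})=h(v)-\sum_th(v_t\mid v_{<t},\alpha_{\le t}).\tag{12}$$
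Replace $(\alpha,v)$ by a Gaussian vector with the same covariance. This preserves $h(v)$ and the mean squared error, and it can only increase the conditional entropies. So the right side of (12) remains at most $r\ell$.

Let $\nu_t:=\alpha_t-\mathbb E[\alpha_t\mid\alpha_{<t},v_{<t}]$. Unrolling these linear relations gives $\alpha=\Gamma_0v+\Xi\nu$, with $\Gamma_0$ strictly block lower triangular. Each $\nu_t$ is independent of $(\nu_{<t},v_{<t})$, and $(v_{<t},\nu_{\le t})$ and $(v_{<t},\alpha_{\le t})$ determine each other. The chain rule in the order $\nu_0,v_0,\nu_1,v_1,\dots$ yields
$$h(\nu,v)=h(\nu)+\sum_th(v_t\mid v_{<t},\alpha_{\le t}).$$
Together with (12), this gives $\mathcal I(v;\nu)\le r\ell$.

Put $y:=(N_\ell-\Gamma_0)v$. In an orthonormal eigenbasis of its covariance, $y$ has independent coordinates $y_i$. Let $\pi_i:=\operatorname{Var}(y_i\mid\nu)/\operatorname{Var}(y_i)\in(0,1]$, with $\pi_i:=1$ if $\operatorname{Var}(y_i)=0$. By independence,
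$$-\tfrac12\sum_i\log\pi_i=\sum_i\mathcal I(y_i;\nu)\le\mathcal I(y;\nu)\le r\ell .$$
Let $\Omega$ be the matrix with eigenvalues $\pi_i$ in this basis. In the original coordinates, factor $\Omega=L^\top L$ with $L$ lower triangular and with positive diagonal. Then $(L,L\Gamma_0)$ is $r$-admissible, and
$$\mathbb E\|N_\ell v-\alpha\|^2=\mathbb E\|y-\Xi\nu\|^2\ge\sum_i\pi_i\operatorname{Var}(y_i)=\mathbb E\|Ly\|^2=\phi(L,L\Gamma_0;\Lambda).\qquad∎$$

**Lemma 8.** *Let $0<g<\sqrt{\varphi(r)}$. There are $s>0$, $T_0$, and a random sequence $(w_t)_{t\ge0}$ with $\|w_t\|\le1$, such that the following hold when $w_{<T}$ is used as the disturbance for a horizon $T\ge T_0$.*

*(a) $\mathbb E\,\mathsf{OPT}\le sT+O(1)$.*

*(b) If $\mathcal I(W;w_{<T})\le rT$ and each $a_t$ is a function of $(W,w_{<t})$, then $\mathbb E\sum_{t=0}^{T-1}\|a_t-C\eta_t\|^2\ge g^2sT$.*

*Proof.* By right-continuity, choose $r'>r$ and $g'$ with $g<g'<\sqrt{\varphi(r')}$. Put $\ell':=\ell+\lceil\sqrt\ell\rceil$. For large $\ell$ we have $r\ell'<r'\ell$ and, by Lemma 6, $g_\ell(r')>g'$. Take $\Lambda$ from Lemma 7 applied to $r'$ and $g'$.

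Let $\tilde v$ consist of independent $\mathcal N(0,\Lambda)$ blocks $\tilde v^{(1)},\tilde v^{(2)},\dots$, each followed by $\ell'-\ell$ zeros. Set $\bar v_t:=\tilde v_t\mathbf 1\{\|\tilde v_t\|\le b\}$ for a level $b$ chosen below, and set $\bar v_{-1}:=0$. Define
$$w_t:=\kappa\,(S^{-1/2}\bar v_t-GS^{-1/2}\bar v_{t-1}),$$
with $\kappa>0$ small enough that $\|w_t\|\le1$. Then (2) gives $v_t=\kappa\bar v_t$ for $0\le t<T$. Part (a) follows from Lemma 2 with $s:=\kappa^2/\ell'$.

Part (b) concerns only the joint law of $(W,w_{<T})$. We may therefore take $W$ conditionally independent of $\tilde v$ given $w_{<T}$, so that $\mathcal I(W;\tilde v)\le rT$. Let $M:=\lfloor T/\ell'\rfloor$, let $j$ be an independent uniform index in $\{1,\dots,M\}$, and put $W':=(j,W,\tilde v^{(1)},\dots,\tilde v^{(j-1)})$. By independence of the blocks and the chain rule,
$$\mathcal I(W';\tilde v^{(j)})\le rT/M\le r'\ell$$
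for large $T$. On block $j$, each $\alpha_t=a_t+CPG\mu_t$ is a function of $W'$ and the earlier entries of $\tilde v^{(j)}$. Lemma 7 gives
$$\big(\mathbb E\|N_\ell\tilde v^{(j)}-\alpha^{(j)}/\kappa\|^2\big)^{1/2}\ge g',$$
where $\alpha^{(j)}$ is the restriction of $\alpha$ to block $j$.

On block $j$, the true target $(C\zeta_t/\kappa)_t$ differs from $N_\ell\tilde v^{(j)}$ by three terms. We bound each in the same root-mean-square norm, using Young's convolution inequality for the first two.

1. Truncation of the first $M$ blocks contributes $O\big((\mathbb E\|\tilde v^{(1)}-\bar v^{(1)}\|^2)^{1/2}\big)$.
2. The untruncated blocks $j+1,\dots,M$ enter only at lags above $\sqrt\ell$, and contribute $O(\rho^{\sqrt\ell})$.
3. The values $v_t/\kappa$ with $t\ge M\ell'$ are bounded independently of $T$. Their effect on all earlier times has bounded energy, so their contribution tends to zero as $M\to\infty$.

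Choose $\ell$, then $b$, then $T_0$, so that these contributions sum to at most $(g'-g)/2$. The expected total loss is then at least $\kappa^2M\big((g+g')/2\big)^2$, which exceeds $g^2sT$ for large $T$. ∎

**Proof of Theorem 2.1(ii).** Suppose a scheme of rate at most $r$ is $\beta$-consistent, with $1\le\beta<1+\varphi(r)$. Choose $r'>r$ and $g>0$ with $\beta-1<g^2<\varphi(r')$. Run the scheme with exact predictions on the process that Lemma 8 provides for $r'$ and $g$. Let $W$ consist of the message and the seed. Then $\mathcal I(W;w_{<T})\le b_T\le r'T$ for large $T$, and so
$$g^2sT\le\mathbb E[\mathsf{ALG}-\mathsf{OPT}]\le(\beta-1)sT+o(T),$$
a contradiction.

For the robustness claim, fixing $\widehat{\mathbf w}=0$ turns a $\beta$-robust scheme into a $\beta$-consistent scheme of rate zero. Hence $\beta\ge1+\varphi(0)=C_{\min}$. ∎

## D Analysis of Inexact Predictions

### D.1 Proof of Lemma 4

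Fix $\ell$ with $\|F^\ell\|\le1$, and put $\mathsf F:=(F^\top)^\ell$. The lattice $\mathsf F\mathbb Z^n$ has cells of volume $2^{-r_*\ell}$ and diameter at most $\sqrt n$. Comparing a sum with an integral gives a constant $c_1$, depending only on $n$, with
$$\sum_{z\in\mathbb Z^n}e^{-\|x-\mathsf Fz\|}\le c_12^{r_*\ell}\quad\text{for all }x\in\mathbb R^n.\tag{13}$$

*A causal hash.* Let $c_2:=2\sqrt n+4$. Call a sequence $\Delta_1,\dots,\Delta_L\in\mathbb Z^n$ *cheap* if $\Delta_1\ne0$ and, with $\Delta_0:=0$,
$$\sum_{l=1}^L\|\Delta_{l-1}-\mathsf F\Delta_l\|\le c_2L .$$
Applying (13) $L$ times shows that there are at most $(e^{c_2}c_12^{r_*\ell})^L$ cheap sequences of length $L$. Put $\mathsf q:=\lceil8e^{c_2}c_12^{r_*\ell}\rceil$.

Draw $\theta_0,\theta_1,\dots$ independently and uniformly from $[0,1)^n$. Say that a sequence *collides* if every sum $\sum_{l=1}^i\langle\theta_{i-l},\Delta_l\rangle$, $1\le i\le L$, is within $1/\mathsf q$ of an integer. When $\Delta_1\neq0$, the $i$-th sum contains the term $\langle\theta_{i-1},\Delta_1\rangle$, which is uniform modulo $1$ and independent of $\theta_0,\dots,\theta_{i-2}$. So a given cheap sequence collides with probability $(2/\mathsf q)^L$. Since $\sum_{L\ge1}4^{-L}<1$, we can fix the $\theta_i$ so that no cheap sequence collides.

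*Encoder.* For $0\le i\ell<T$, let $z_i\in\mathbb Z^n$ be the coordinatewise rounding of $\widehat\eta_{i\ell}/\kappa$. Send $z_0$ in full, which takes a number of bits independent of $T$. For each $i\ge1$, send a symbol saying which of $\mathsf q$ equal arcs of $\mathbb R/\mathbb Z$ contains $\sum_{l=1}^i\langle\theta_{i-l},z_l\rangle$. The rate is $(\log\mathsf q)/\ell=r_*+O(1/\ell)$. Fix $\ell$ large enough that this is at most $r$. This choice does not depend on $\kappa$.

*Decoder.* By (1), the vector $d_l:=(\eta_{(l-1)\ell}-\mathsf F\eta_{l\ell})/\kappa$ depends only on $w_{(l-1)\ell},\dots,w_{l\ell-1}$. At time $i\ell$, the decoder considers the integer paths $z'_0=z_0,z'_1,\dots,z_i'$ that produce the first $i$ symbols. It selects one that minimizes
$$\sum_{l=1}^i\|z'_{l-1}-\mathsf Fz'_l-d_l\| .$$
A minimizer exists because the true path is a candidate and, by (13), only finitely many paths cost less. The decoder sets $y_{i\ell}:=\kappa z_i'$, and uses $y_{t+1}=F^{-\top}(y_t-Pw_t)$ until the next multiple of $\ell$.

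*Counting failures.* Put $e_l:=\|\eta_{l\ell}-\widehat\eta_{l\ell}\|/\kappa$, so that $\sum_le_l^2\le\varepsilon/\kappa^2$. If $z_i'=z_i$ and $e_i\le1$, then for $i\ell\le t<(i+1)\ell$,
$$\|y_t-\eta_t\|\le\kappa(1+\sqrt n)\max_{0\le j<\ell}\|F^{-j}\| .$$
At most $\varepsilon/\kappa^2$ indices have $e_i>1$.

Now suppose $z'_i\ne z_i$. Let $s$ be the first index at which the selected path differs from the true one, and let $L:=i-s+1$. The difference of the two paths on $[s,i]$ collides, so it is not cheap. Step $l$ of the true path costs at most $\sqrt n+e_{l-1}+e_l$, and the selected path costs no more than the true path on $[s,i]$. The triangle inequality gives
$$c_2L<2\sum_{l=s}^i(\sqrt n+e_{l-1}+e_l).$$
Thus $\sum_{l=s}^i(e_{l-1}+e_l)>2L$. Since $x^2\ge2x-1$, it follows that $\sum_{l=s}^i(e_{l-1}^2+e_l^2)>2L$.

The intervals $[s,i]$ obtained in this way cover all wrongly decoded indices. A minimal subcover contains each index at most twice, so its total length is at most $2\sum_le_l^2$. In all, at most $3\ell\varepsilon/\kappa^2$ time steps violate the displayed bound on $\|y_t-\eta_t\|$. ∎

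### D.2 Proof of Lemma 5

Choose $r_0<r_*$ and $\theta\in(0,1)$ with $r<(1-\theta)(k+1)r_0$. By Corollary 2.2, $\varphi(r_0)>0$. Lemma 8 therefore gives a process $\xi$, bounded by $1$, and a constant $c_0>0$ with the following property. For every large horizon $\ell$, any causal estimate that uses at most $r_0\ell$ bits of side information about $\xi$ has expected loss at least $c_0\ell$.

Let $c_3\ge1$ bound the squared $\ell_2$ gain of the map $\mathbf w\mapsto\eta$. Put $\omega:=\delta^{1/(2k+2)}$, and assume $\omega\le\frac12$. Suppose a scheme of rate at most $r$ satisfies $\mathsf{ALG}-\mathsf{OPT}\le\Delta T$ for all large $T$ whenever $\varepsilon\le\delta T$. We show that $\Delta=\Omega(\omega^{2k})$.

*One prediction with several possible outcomes.* Fix an integer $M\ge c_3\omega^{-2k}$. Let $T=M\ell$ with $\ell$ large, and divide time into $M$ intervals of length $\ell$. Take independent copies $\xi^{ij}$ of $(\xi_t)_{t<\ell}$, for $1\le i\le M$ and $0\le j\le k$. On interval $i$, let
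$$\widehat{\mathbf w}:=\tfrac12\sum_{j=0}^k\omega^j\xi^{ij}.$$
For a level $j$ and a set $\mathcal G$ of intervals, obtain $\mathbf w^{j,\mathcal G}$ from $\widehat{\mathbf w}$ by deleting the terms of level above $j$ on the intervals in $\mathcal G$. All these sequences are bounded by $1$. The input $(\mathbf w^{j,\mathcal G},\widehat{\mathbf w})$ has $\varepsilon\le c_3|\mathcal G|\ell\omega^{2j+2}$, which is at most $\delta T$ provided that
$$|\mathcal G|\le M\omega^{2(k-j)}/c_3 .$$
The right side lies between $1$ and $M$. So, for each $j$, we can partition the intervals into at most $3c_3\omega^{-2(k-j)}$ sets that obey this bound.

Let $\mathcal L_{ij}$ be the expected loss on interval $i$ under the input $(\mathbf w^{j,\mathcal G},\widehat{\mathbf w})$, where $\mathcal G$ is the set of the level-$j$ partition that contains $i$. Summing the assumed guarantee over this partition gives
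$$\sum_{i=1}^M\mathcal L_{ij}\le3c_3\,\omega^{-2(k-j)}\Delta M\ell .\tag{14}$$

*Dividing the information.* All these inputs produce the same message. Order the pairs $(i,j)$ lexicographically. Let $W_{ij}$ consist of the message, the seed, and all copies of $\xi$ that precede $\xi^{ij}$. By independence and the chain rule, for large $\ell$,
$$\sum_{i,j}\mathcal I(W_{ij};\xi^{ij})\le b_T<(1-\theta)(k+1)M\,r_0\ell .$$
Hence there is a level $j$ such that $\mathcal I(W_{ij};\xi^{ij})\le r_0\ell$ for at least $\theta M$ values of $i$.

Fix such a pair $(i,j)$, and consider the input that defines $\mathcal L_{ij}$. The variable $W_{ij}$ determines the disturbances before interval $i$, and also the terms of level below $j$ inside it. The terms of level above $j$ are absent there. So each action on interval $i$ is a function of $W_{ij}$ and the past of $\xi^{ij}$.

On this interval, $\eta_t$ is the sum of three terms:

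- $\frac12\omega^j$ times the sequence (1) formed from $\xi^{ij}$;
- a function of $W_{ij}$;
- the effect of later intervals, which has total energy $O(1)$.

Subtract $C$ times the second term from the actions, rescale by $2\omega^{-j}$, and apply the property of $\xi$. This gives $\sqrt{\mathcal L_{ij}}\ge\frac12\omega^j\sqrt{c_0\ell}-O(1)$. Hence $\mathcal L_{ij}\ge c_0\omega^{2j}\ell/5$ for large $\ell$.

Summing over the $\theta M$ intervals and comparing with (14), we obtain
$$\Delta\ge\frac{\theta c_0}{15c_3}\,\omega^{2k}=\frac{\theta c_0}{15c_3}\,\delta^{k/(k+1)} .$$
The constants $\theta$, $c_0$ and $c_3$ do not depend on $\delta$ or on the scheme. ∎
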